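\documentclass[11pt]{article}

\usepackage[T1]{fontenc}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[letterpaper]{geometry}
\usepackage[authoryear,round]{natbib}
\usepackage[colorlinks=true,linkcolor=blue,citecolor=blue]{hyperref}

\theoremstyle{definition}
\newtheorem{defn}{Definition}
\newtheorem{example}{Example}
\newtheorem*{example*}{Example}

\theoremstyle{plain}
\newtheorem{thm}{Theorem}
\newtheorem{cor}{Corollary}

\title{Short Proofs of Tai's Rationalizability Theorems\\ for One-Sided Matching}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
  \noindent \citet{Tai} characterizes the allocations of a finite house-swapping economy that can be
  in the core when agents of the same type share an unobserved preference. His main theorem concerns
  the strict core, with no transfers and strict preferences over object types. A companion theorem
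  concerns the weak core, with transfers and quasilinear utility. The original proofs rest on a
  structure theory for a graph built from the data. I prove both theorems, under the same
  assumptions, without that theory. Each proof takes less than a page and invokes no outside result.
\end{abstract}

\section{Introduction}

This paper gives short proofs of two revealed preference theorems for the house-swapping model of
\citet{SS74}. An analyst sees each agent's type, endowment, and final allocation, and knows that
agents of one type have the same preference. Could the allocation be in the core? \citet{Tai}
answers with a graph in which each agent points to all initial owners of the object type she
receives. With strict preferences and no transfers, the allocation can be in the strict core exactly
when agents of the same type in the same strongly connected component receive the same object type.
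With transfers and quasilinear utility, it can be in the weak core exactly when no cycle makes a
positive net payment, or equivalently, when all payments are price differences.

The original proofs begin by describing the graph. An auxiliary graph is split into cycles by
Veblen's theorem, and an induction with three cases splices these into one cycle through all the
vertices of each component. From this it is deduced that no arc joins two components, and then that
all copies of an object lie in one component. The first theorem takes a further induction for
sufficiency and three further cases for necessity. The second takes four claims comparing path
lengths, along with a separate treatment of small components.

None of these steps is needed. For necessity in the first theorem, any path between the two
offending agents yields a blocking coalition. For sufficiency, I give each \emph{agent} a score that
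cannot fall along an arc. Such a score exists in every finite digraph, so nothing has to be proved
about this particular one. A coalition only permutes its own endowments, so adding up scores shows
that it cannot gain. For the second theorem, I construct prices that satisfy the required equations
only as inequalities; adding these up shows that all of them bind.

The theorems are Tai's, and so are several ingredients that I retain: the rationalizing preferences
in both models, the idea that the worse-off agent blocks through a chain of trades, and the
observation that a cycle with a positive net payment blocks. What I contribute is the shorter route
between these ingredients. Tai also points out that necessity in the first theorem can be read off
from the theorem of \citet{Wako84} that strict core allocations are competitive. I do not use that
theorem. I know of no other proofs of the two results.

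The devices I use are classical. Adding up scores is the usual argument that competitive allocations
are in the core, and the scores resemble the prices attached to Gale's top trading cycles in
\citet{SS74}. \citet{QW04} and \citet{ST23} use ordered components to find the strict core when
preferences are known. The prices in the second proof come from the longest-chain construction of
\citet{Rockafellar66} and \citet{Rochet87}; Tai also builds prices from path lengths, and cites
\citet{Quinzii84} for a similar construction. In the revealed preference theory of matching, the
assumption of common preferences within types comes from \citet{ELSY13}. The closest later work is
\citet{SLCS26}, who test weaker solution concepts without transfers. To rationalize an allocation as
efficient and individually rational, they too have each type rank the objects it receives first,
following one order that extends an acyclic relation.

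\section{Model}

The model is that of \citet{Tai}, in lighter notation.

\subsection{Without transfers}

Let $N=\{1,\dots,n\}$ be the set of agents, each of whom has an observed type. Let $H$ be a finite
set of object types, called objects for short. Agent $a$ is endowed with $e_a\in H$, and several
agents may be endowed with the same object. A coalition is a nonempty set $B\subseteq N$. A list of
objects $y=(y_a)_{a\in B}$ is \textbf{feasible} for $B$ if each object occurs in it as often as in
$(e_a)_{a\in B}$. Equivalently, there is a permutation $\pi$ of $B$ with
\[
  y_a=e_{\pi(a)}\qquad\text{for all }a\in B.
\]
An \textbf{NT-economy} consists of these data and an allocation $x=(x_a)_{a\in N}$ that is feasible
for $N$. A preference profile gives each type $i$ a linear order $\succsim_i$ on $H$, shared by all
agents of that type. In particular, nobody is indifferent between distinct objects.

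\begin{defn}
  A coalition $B$ \textbf{weakly blocks} $x$ if some $y$ feasible for $B$ makes all its members
  weakly better off than $x$ does, and at least one strictly better off. If no coalition does so,
  $x$ is in the \textbf{strict core}. The economy is \textbf{NT-rationalizable} if some profile puts
  $x$ in the strict core.
\end{defn}

\subsection{With transfers}

In a \textbf{T-economy}, agent $a$ also begins with money $\omega_a>0$ and ends with money $m_a>0$,
where $\sum_{a\in N}m_a\le\sum_{a\in N}\omega_a$. Her net payment is $t_a=\omega_a-m_a$, so
$\sum_{a\in N}t_a\ge0$. An agent of type $i$ who holds object $h$ and money $z$ has utility
$v_i(h)+z$. The utility index $v_i:H\to\mathbb R$ may have ties. A pair $(y,m')$ is feasible for $B$
if $y$ is feasible for $B$ and $\sum_{a\in B}m'_a\le\sum_{a\in B}\omega_a$.\footnote{The proof is
the same whether each $m'_a$ must be positive, must be nonnegative, or is unrestricted.}

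\begin{defn}
  A coalition $B$ \textbf{strongly blocks} $(x,m)$ if some pair feasible for $B$ makes all its
  members strictly better off. If no coalition does so, $(x,m)$ is in the \textbf{weak core}. The
  economy is \textbf{T-rationalizable} if some indexes $(v_i)$ put $(x,m)$ in the weak core.
\end{defn}

\subsection{Graphs}

Write $a\to b$ for an arc of a digraph; loops are allowed. A \textbf{walk} is a sequence
$a_1\to\dots\to a_k$ with $k\ge1$. It is a \textbf{path} if its vertices are distinct. A path
together with an arc $a_k\to a_1$ is a \textbf{cycle}, so a loop is a cycle. Say that $a$
\textbf{reaches} $b$ if there is a walk from $a$ to $b$; a shortest such walk is a path. Every
vertex reaches itself. Two vertices lie in the same \textbf{strongly connected component (SCC)} if
each reaches the other.

\section{Rationalizability}

This section states the two theorems and illustrates the constructions. The complete proofs are in
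the appendix and depend only on the definitions.

\subsection{Without transfers}

Tai's graph $\mathcal G$ has vertex set $N$, and
\[
  a\to b\quad\text{if and only if}\quad x_a=e_b .
\]

\begin{example}\label{ex:main}
  Take five agents of two types, $\alpha$ and $\beta$.
  \[
    \begin{array}{c|ccccc}
      a           & 1      & 2     & 3      & 4      & 5     \\ \hline
      \text{type} & \alpha & \beta & \alpha & \alpha & \beta \\
      e_a         & h_1    & h_2   & h_2    & h_3    & h_4   \\
      x_a         & h_2    & h_1   & h_2    & h_4    & h_3
    \end{array}
  \]
  The arcs are $1\to2$, $1\to3$, $2\to1$, $3\to2$, $3\to3$, $4\to5$, and $5\to4$. The SCCs are
  $\{1,2,3\}$ and $\{4,5\}$.
\end{example}

\begin{thm}[{\citealp[Theorem 1]{Tai}}]\label{thm:NT}
  An NT-economy is NT-rationalizable if and only if $x_a=x_b$ whenever $a$ and $b$ have the same
  type and lie in the same SCC of $\mathcal G$.
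\end{thm}

The proof is in Appendix \ref{app:NT}. In outline, if $b$ envies $a$ and there is a path from $a$ to
$b$, then the agents after $a$ on the path can trade without her, and they block. Conversely, score
the SCCs so that no arc leads to a lower score, and let each type rank the objects it receives by
the scores of their recipients. An agent who is to be no worse off must then take her object from
someone whose score is at least her own. Within a coalition this forces equal scores, and the
condition of the theorem then says that her object is unchanged.

\begin{example*}[Example \ref{ex:main} continued]
  The condition holds. The proof gives $\{4,5\}$ the higher score, and so produces the rankings
  $h_4\succ_\alpha h_2\succ_\alpha\cdots$ and $h_3\succ_\beta h_1\succ_\beta\cdots$. If agent 3 were
  of type $\beta$, agents 2 and 3 would violate the condition. When $h_1\succ_\beta h_2$, the path
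  $2\to1\to3$ would give the blocking coalition $\{1,3\}$. When $h_2\succ_\beta h_1$, the path
  $3\to2$ would give the blocking coalition $\{2\}$.
\end{example*}

\subsection{Discussion and related results}

The original argument takes the SCCs in an arbitrary order and treats each object as belonging to
one of them. It must therefore first show that the SCCs share no objects. Here the order respects
the arcs by construction, and only agents are assigned to SCCs. As a result, the proof of Theorem
\ref{thm:NT} never uses the feasibility of $x$. For \emph{any} list $x\in H^N$, it shows that the
condition holds exactly when there is a profile under which no coalition weakly blocks $x$. Tai's
structural results fail at this level of generality: if $e=(h_1,h_2)$ and $x=(h_2,h_2)$, the arc
$1\to2$ joins two SCCs. So the proof does not rely on them implicitly.

Feasibility does enter the following deduction of equal treatment from the theorem.

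\begin{cor}[{\citealp[Corollary 1]{Tai}}]
  In an NT-rationalizable economy, agents $a$ and $b$ of the same type with $e_a=e_b$ have
  $x_a=x_b$.
\end{cor}
\begin{proof}
  Some agent $c$ receives $e_a$, so $c\to a$. Match the recipients of each object with its owners,
  matching $c$ with $a$. This gives a permutation $\pi$ of $N$ with $\pi(c)=a$ and $d\to\pi(d)$ for
  all $d$. Following $\pi$ from $a$ leads back to $c$, so $a$ is in the SCC of $c$. The same holds
  for $b$, and Theorem \ref{thm:NT} applies.
\end{proof}

\subsection{With transfers}

Keep the graph $\mathcal G$, and give every arc leaving $a$ the length $t_a$. The length of a cycle
is then the total net payment of its members.

\begin{thm}[{\citealp[Theorem 2]{Tai}}]\label{thm:T}
  For a T-economy, these three statements are equivalent.
  \begin{enumerate}
    \item[(1)] It is T-rationalizable.
    \item[(2)] Some prices $p:H\to\mathbb R_+$ satisfy $p(x_a)-p(e_a)=t_a$ for all $a\in N$.
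    \item[(3)] Every cycle of $\mathcal G$ has length at most $0$.
  \end{enumerate}
\end{thm}

The proof is in Appendix \ref{app:T}. The implications $(2)\Rightarrow(1)\Rightarrow(3)$ follow Tai,
and the saving is in $(3)\Rightarrow(2)$. I set $p(h)$ to be the largest total payment along a chain
of agents, possibly empty, that ends with a recipient of $h$. This gives $p(x_a)-p(e_a)\ge t_a$ at
once, and summing over agents gives equality. There is no need to compare the lengths of different
paths, or even to mention SCCs.

\begin{example*}[Example \ref{ex:main} continued]
  Let $\omega_a=3$ for all $a$, and let $t=(2,-2,0,-1,1)$. Every cycle has length $0$. The empty
  chain is best for $h_1$ and $h_4$, agent 1 alone is best for $h_2$, and agent 5 alone is best for
  $h_3$. The prices of $h_1,\dots,h_4$ are thus $0,2,1,0$, and they satisfy (2).
\end{example*}

\section{Conclusion}

Both of Tai's characterizations follow directly from the definitions. In each model, a failure of
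the graph condition exhibits a blocking coalition. When the condition holds, it is enough to obtain
one inequality for each agent: trade only rearranges objects and cannot create money, so all the
inequalities must bind.

\appendix

\section{Proof of Theorem \ref{thm:NT}}\label{app:NT}

\begin{proof}
  (``Only if'') Suppose $a$ and $b$ are of type $i$, lie in the same SCC, and have $x_a\ne x_b$. Fix
  any profile, and name the two agents so that $x_a\succ_i x_b$. Take a path
  $a\to a_1\to\dots\to a_k=b$, where $k\ge1$. In the coalition $\{a_1,\dots,a_k\}$, give each $a_j$
  with $j<k$ the object $e_{a_{j+1}}=x_{a_j}$, and give $b$ the object $e_{a_1}=x_a$. This is
  feasible, $b$ gains, and the others are unaffected. So $x$ is not in the strict core.

  \medskip
  (``If'') Define the score $s(a)>0$ as the sum of $2^c$ over all agents $c\in\{1,\dots,n\}$ who
  reach $a$. If $a\to b$, everyone who reaches $a$ reaches $b$, so $s(a)\le s(b)$. If $s(a)=s(b)$,
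  the same agents reach $a$ and $b$, so $a$ and $b$ lie in the same SCC. Let
  \[
    u_i(h)=\max\{s(c): c\text{ is of type }i\text{ and }x_c=h\},
  \]
  with $u_i(h)=0$ if there is no such $c$. Let $\succsim_i$ list the objects in decreasing order of
  $u_i$, breaking ties arbitrarily.

  Suppose $y$ is feasible for a coalition $B$ and makes no member worse off. Write $y_a=e_{\pi(a)}$,
  where $\pi$ is a permutation of $B$. For $a\in B$ of type $i$, we have
  $u_i(y_a)\ge u_i(x_a)\ge s(a)>0$. So some agent $c_a\in N$ of type $i$ has $x_{c_a}=y_a$ and
  $s(c_a)\ge s(a)$. Since $x_{c_a}=e_{\pi(a)}$, there is an arc $c_a\to\pi(a)$. Hence
  \[
    s(a)\le s(c_a)\le s(\pi(a))\qquad\text{for all }a\in B.
  \]
  The two outer terms have the same sum over $B$, so equality holds throughout. Thus $a$ and $c_a$
  lie in the same SCC. They are also of the same type, so $x_a=x_{c_a}=y_a$. No member of $B$ gains,
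  and $x$ is in the strict core.
\end{proof}

\section{Proof of Theorem \ref{thm:T}}\label{app:T}

\begin{proof}
  $(2)\Rightarrow(1)$. Let $v_i=p$ for every type $i$. If $(y,m')$ is feasible for $B$, then
  \[
    \sum_{a\in B}\bigl(p(y_a)+m'_a\bigr)\le\sum_{a\in B}\bigl(p(e_a)+\omega_a\bigr)
    =\sum_{a\in B}\bigl(p(x_a)+m_a\bigr),
  \]
  by feasibility and (2) respectively. So the members of $B$ cannot all gain.

  \medskip
  $(1)\Rightarrow(3)$. Suppose a cycle with vertex set $B$ has length $L>0$. Give each $a\in B$ the
  object $x_a$, which is her successor's endowment, and money $m_a+L/|B|$. The money totals
  $\sum_{a\in B}\omega_a$, so this is feasible. Every member gains, whatever the utility indexes.

  \medskip
  $(3)\Rightarrow(2)$. A \emph{chain to} $h$ is a walk $a_1\to\dots\to a_k$ with $x_{a_k}=h$, and its
  value is $t_{a_1}+\dots+t_{a_k}$. The empty sequence counts as a chain to every object, with value
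  $0$. If a chain repeats an agent, take $q<r$ with $a_q=a_r$ and $r-q$ minimal. Then
  $a_q,\dots,a_{r-1}$ form a cycle, and deleting these entries leaves a chain to $h$ whose value is
  no smaller, by (3). Only finitely many chains have no repeats, so the chains to $h$ have a largest
  value $p(h)\ge0$.

  Appending $a$ to a best chain to $e_a$ gives a chain to $x_a$. Therefore
  \[
    p(x_a)-p(e_a)\ge t_a\qquad\text{for all }a\in N.
  \]
  The left sides sum to $0$ because $x$ is feasible, and the right sides sum to at least $0$. So
  every inequality is an equality.
\end{proof}

\begin{thebibliography}{99}

\bibitem[Echenique et~al.(2013)]{ELSY13}
Echenique, F., S. Lee, M. Shum, and M. B. Yenmez (2013). The revealed preference theory of stable
and extremal stable matchings. \emph{Econometrica} 81(1), 153--171.

\bibitem[Quint and Wako(2004)]{QW04}
Quint, T. and J. Wako (2004). On houseswapping, the strict core, segmentation, and linear
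programming. \emph{Mathematics of Operations Research} 29(4), 861--877.

\bibitem[Quinzii(1984)]{Quinzii84}
Quinzii, M. (1984). Core and competitive equilibria with indivisibilities. \emph{International
Journal of Game Theory} 13(1), 41--60.

\bibitem[Rochet(1987)]{Rochet87}
Rochet, J.-C. (1987). A necessary and sufficient condition for rationalizability in a quasi-linear
context. \emph{Journal of Mathematical Economics} 16(2), 191--200.

\bibitem[Rockafellar(1966)]{Rockafellar66}
Rockafellar, R. T. (1966). Characterization of the subdifferentials of convex functions.
\emph{Pacific Journal of Mathematics} 17(3), 497--510.

\bibitem[Salman et~al.(2026)]{SLCS26}
Salman, U., M. Lombardi, F. Ciardiello, and R. Saulle (2026). Revealed preference analysis of
Shapley--Scarf housing markets. arXiv:2512.23352, version of August 2026.

\bibitem[Sandholtz and Tai(2023)]{ST23}
Sandholtz, W. and A. Tai (2023). House-swapping with objective indifferences. arXiv:2306.09529.

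\bibitem[Shapley and Scarf(1974)]{SS74}
Shapley, L. and H. Scarf (1974). On cores and indivisibility. \emph{Journal of Mathematical
Economics} 1(1), 23--37.

\bibitem[Tai(2022)]{Tai}
Tai, A. (2022). Revealed preferences of one-sided matching. arXiv:2210.14388. Results are numbered
as in the version of September 2026.

\bibitem[Wako(1984)]{Wako84}
Wako, J. (1984). A note on the strong core of a market with indivisible goods. \emph{Journal of
Mathematical Economics} 13(2), 189--194.

\end{thebibliography}

\end{document}
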